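\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\im}{\mathrm{i}}

\title{Finite location-scale mixtures of a piecewise smooth density
are identifiable unless the density is a spline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite mixtures of uniform distributions are not identifiable. We determine
all densities on the line, smooth outside a finite set, whose location-scale
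mixtures share this defect. They are exactly the finite sums of translates of
solutions of pure dilation equations. If the density is smooth up to its break
points, or has moments of all orders, then identifiability fails if and only
if the density is piecewise polynomial. We prove a corresponding dichotomy in
every dimension, where the exceptions are the piecewise polynomials on
polytopes. As a consequence we find for which of the usual kernels the maximum
likelihood estimator with exponentially small lower bounds on the scales
recovers the mixture components.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write $U(x;s,t)$ for the uniform density on $[s,t)$. An example of Everitt and
Hand (1981) is the identity
\begin{equation}
\label{eq:EH}
\tfrac13 U(x;-1,1)+\tfrac23 U(x;-2,2)=\tfrac12 U(x;-2,1)+\tfrac12 U(x;-1,2).
\end{equation}
No sample can tell which pair of components produced it. Tanaka and Takemura
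(2005) proved that the maximum likelihood estimator of a uniform mixture is
strongly consistent when the scales are kept above $\exp(-n^d)$, $0<d<1$.
Because of identities like (\ref{eq:EH}), their conclusion is convergence to
the set $T_0$ of all parameters that give the true density, and they assume
that this density has no representation with fewer components. Both features
remain in their extension to general location-scale families (Tanaka and
Takemura (2006)). To know whether such an estimator finds the components, one
has to know which kernels behave like the uniform one.

The jumps of the uniform density are not the cause. Let
$E(x;s,t)=6(x-s)(t-x)/(t-s)^3$ on $[s,t)$ be the Epanechnikov density. Then,
omitting the argument $x$,
\begin{equation}
\label{eq:epa}
\tfrac12E(0,2)+\tfrac12E(1,3)
=\tfrac1{32}E(0,1)+\tfrac3{32}E(1,2)+\tfrac1{32}E(2,3)+\tfrac{27}{32}E(0,3).
\end{equation}
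Bounded support is not the cause either: we shall see that a truncated normal
density admits no such identity, with any number of components. What
(\ref{eq:EH}) and (\ref{eq:epa}) have in common is that the kernel is piecewise
polynomial. We prove that every piecewise polynomial kernel is unidentifiable,
and that no other piecewise smooth kernel is. More generally we describe all
unidentifiable kernels with finitely many singular points, with no assumption
on the singularities or on the tails.

The study of identifiability of finite mixtures goes back to Teicher (1963).
Yakowitz and Spragins (1968) reduced it to linear independence and showed that
every location family is identifiable. For location and scale together the
results have been sufficient conditions, usually on the tails of the kernel or
of a transform of it, which are then checked family by family. See Holzmann,
Munk and Gneiting (2006), Ho and Nguyen (2016) and Shi (2026). We are not aware
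of an earlier necessary and sufficient condition on the form of the kernel in
a class that contains the standard families.

Linear relations among translates and dilates also occur in wavelet theory; see
Linnell, Puls and Roman (2017). Most work there concerns refinement equations,
which express one copy of a function through copies of a single smaller scale.
The splines that satisfy such an equation are very special (Lawton, Lee and
Shen (1995), Dai, Feng and Wang (2006)), and compactly supported solutions are
never $C^\infty$ (Daubechies and Lagarias (1991), Wang and Xu (2013)). For
general relations the closest work we know is Bourouihiya (2019). He proves
independence of any three copies of a Schwartz function, and of any number of
copies under conditions on the behavior of the Fourier transform at infinity.
Our concern is with kernels that have singularities, for which both answers
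occur.

Section \ref{sec:prelim} contains definitions and the two known theorems that
we use. The classification is stated in Section \ref{sec:main} and proved in
Appendix \ref{sec:proof}. In Section \ref{sec:discussion} we examine the
assumptions by means of examples.

\section{Preliminaries on identifiability and strong consistency}
\label{sec:prelim}

A kernel is a probability density $f$ on $\real^q$. Its mixture with $M$
components and parameter
$\theta=(\alpha_1,a_1,b_1,\ldots,\alpha_M,a_M,b_M)$ is
$$
f(x;\theta)=\sum_{m=1}^M \frac{\alpha_m}{b_m^q}\,
f\Big(\frac{x-a_m}{b_m}\Big),
$$
where $a_m\in\real^q$, $b_m>0$, $\alpha_m\ge0$ and $\sum_m\alpha_m=1$. The
scale $b_m$ is a scalar in every dimension. We call $\theta$ \emph{reduced} if
all its weights are positive and the pairs $(a_m,b_m)$ are distinct. In
questions of identifiability we identify functions that agree almost
everywhere.

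\begin{definition}
A kernel is identifiable if any two reduced parameters with the same mixture
density have the same number of components and agree up to the labels.
Otherwise it is unidentifiable.
\end{definition}

\begin{thm}[Yakowitz and Spragins (1968)]
\label{thm:YS}
A kernel $f$ is identifiable if and only if the functions $f((x-a)/b)$,
$a\in\real^q$, $b>0$, are linearly independent.
\end{thm}

Indeed, the positive and negative terms of a linear relation have equal total
mass, so after normalization they are two mixtures with the same density and
no common component.

Two classes of functions appear in the classification.

\begin{definition}
A spline on $\real^q$ is a finite sum of polynomials multiplied by indicators
of bounded convex polytopes. For $q=1$ this is a piecewise polynomial with
bounded support and finitely many pieces. Continuity is not required.
\end{definition}

\begin{definition}
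A function $\psi$ on $\real\setminus\{0\}$, or on $(0,\infty)$, is scale
dependent if
\begin{equation}
\label{eq:scaledep}
\sum_j\sigma_j\psi(\rho_jx)=0
\end{equation}
for finitely many distinct $\rho_j>0$ and real $\sigma_j$ that are not all
zero.
\end{definition}

Examples are $|x|^\gamma$, $x^\gamma\ind_{\{x>0\}}$ and
$|x|^\gamma\cos\log|x|$. Dilations commute, so sums of scale dependent
functions are scale dependent. In particular every polynomial is.

Now let $x_1,\ldots,x_n$ be a random sample from $f(x;\theta_0)$ and put
$T_0=\{\theta\mid f(\cdot;\theta)=f(\cdot;\theta_0)\}$. Fix $c_0>0$ and
$0<d<1$. Let $\hat\theta_n$ maximize the likelihood over the $M$-component
parameters with $b_m\ge c_0\exp(-n^d)$ for all $m$.

\begin{thm}[Tanaka and Takemura (2006)]
\label{thm:TT}
Let $q=1$. Suppose that $f$ is continuous outside a finite set and that
\begin{equation}
\label{eq:tail}
f(x)\le C(1+|x|)^{-1-\delta}\quad\text{for some } C,\delta>0 .
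\end{equation}
Suppose also that $f(\cdot;\theta_0)$ is not a mixture of fewer than $M$
components. Then with probability one there are parameters $\theta_n'$ with
$f(\cdot;\theta_n')=f(\cdot;\hat\theta_n)$ whose distance from $T_0$ tends to
zero.
\end{thm}

This is their Theorem 2 for a single kernel. Their assumptions of
measurability, almost everywhere continuity in $\theta$ and finite entropy
follow from the ones stated here.

\section{Main results}
\label{sec:main}

Let $f$ be a kernel on $\real$ which is $C^\infty$ outside a finite set
$\{t_1,\ldots,t_p\}$, $p\ge0$. Nothing further is needed for the general
classification. It takes a simpler form under either one of the following
conditions.

\begin{description}
\item[Condition 1.] Each derivative of $f$ is bounded in a punctured
neighborhood of each $t_i$. In other words $f$ is piecewise smooth.
\item[Condition 2.] $\int|x|^kf(x)\,dx<\infty$ for every $k\ge1$.
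\end{description}

Condition 1 allows arbitrary tails, and Condition 2 allows arbitrary
singularities.

\begin{thm}
\label{thm:main}
Let $f$ be a kernel on $\real$ which is $C^\infty$ outside
$\{t_1,\ldots,t_p\}$.
\begin{enumerate}
\item[\rm(i)] $f$ is unidentifiable if and only if
\begin{equation}
\label{eq:decomp}
f(x)=\sum_{i=1}^p\psi_i(x-t_i)
\end{equation}
for some scale dependent functions $\psi_1,\ldots,\psi_p$.
\item[\rm(ii)] If $p\le1$, then $f$ is identifiable.
\item[\rm(iii)] If Condition 1 or Condition 2 holds, then $f$ is
unidentifiable if and only if it is a spline.
\end{enumerate}
\end{thm}

Table \ref{tab} shows how the theorem decides the usual families, with any
shape parameter held fixed. Several entries are classical. None needs a
separate calculation.

\begin{table}[htbp]
\caption{Identifiability of finite location-scale mixtures}
\label{tab}
\begin{center}
\begin{tabular}{|p{8.3cm}|c|c|}\hline
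kernel & identifiable & part\\ \hline
normal, logistic, Student, Gumbel, stable & yes & (ii)\\ \hline
Laplace, gamma, Weibull, Pareto, half-normal & yes & (ii)\\ \hline
normal truncated to an interval, raised cosine & yes & (iii)\\ \hline
beta, at least one shape parameter not an integer & yes & (iii)\\ \hline
beta, both shape parameters integers & no & (iii)\\ \hline
triangular, trapezoidal, any finite histogram & no & (iii)\\ \hline
\end{tabular}
\end{center}
\end{table}

In several dimensions the shape of the pieces matters as well. Recall that a
set is semialgebraic if it is a finite Boolean combination of sets defined by
polynomial inequalities.

\begin{description}
\item[Condition 3.] $f=\sum_{i=1}^I\varphi_i\ind_{\Omega_i}$, where each
$\Omega_i$ is a convex polyhedron (possibly $\real^q$) or a bounded
semialgebraic set, $\varphi_i\in C^\infty(\real^q)$, and $\varphi_i$ and all
its partial derivatives are integrable over $\Omega_i$.
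\end{description}

\begin{thm}
\label{thm:multi}
A kernel on $\real^q$ that satisfies Condition 3 is unidentifiable if and only
if it is a spline.
\end{thm}

Every spline satisfies Condition 3. The kernel proportional to
$\max(1-|x|^2,0)$ is unidentifiable on the line by (\ref{eq:epa}), but it is
identifiable for every $q\ge2$. For uniform distributions on convex bodies no
regularity of the boundary is needed.

\begin{prop}
The uniform density on a convex body $K\subset\real^q$ is unidentifiable if and
only if $K$ is a polytope.
\end{prop}

\begin{proof}
Polytopes are covered by Theorem \ref{thm:multi}. Conversely, suppose that
$\sum_mc_m\ind_{a_m+b_mK}=0$ with distinct $(a_m,b_m)$ and all $c_m\ne0$. Put
$h_K(\xi)=\max_{x\in K}\xi\cdot x$. For $\xi\neq0$ the largest of the numbers
$\xi\cdot a_m+b_mh_K(\xi)$ is attained at least twice, since otherwise a cap of
one body would not be cancelled. Outside finitely many hyperplanes, two
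indices $m,l$ that attain it have $b_m\ne b_l$, and then
$h_K(\xi)=\xi\cdot(a_l-a_m)/(b_m-b_l)$. By continuity $h_K$ is linear on each
cell of a finite arrangement of hyperplanes. Hence $K$ is a polytope.
\end{proof}

For a spline, identifiability cannot be restored by confining the scales to an
interval, however short.

\begin{prop}
Let $f$ be a spline kernel on $\real$ of degree at most $k$. For any $k+2$
distinct positive numbers there are two reduced parameters, with all scales
among these numbers, that have the same density and no common component.
\end{prop}

\begin{proof}
The finite linear combinations of translations form a commutative ring
$\mathcal T$ without zero divisors. For each $b$ we can write
$f(x/b)=\sum_{j=0}^kX_{b,j}\,(x^j\ind_{\{x>0\}})$ with
$X_{b,j}\in\mathcal T$. Any $k+2$ vectors in $\mathcal T^{k+1}$ are dependent
over the field of fractions. Clearing denominators gives
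$\sum_bY_b\,f(x/b)=0$, with $Y_b\in\mathcal T$ not all zero.
\end{proof}

We return to the estimator of Section \ref{sec:prelim}.

\begin{cor}
\label{cor:mle}
Let $f$ be as in Theorem \ref{thm:main}{\rm(iii)} and satisfy {\rm(\ref{eq:tail})}.
If $f$ is not a spline, then for every $M$ and every reduced $\theta_0$ we have
$\hat\theta_n\to\theta_0$ with probability one, up to the labels. If $f$ is a
spline, then for some $M$ no estimator has this property.
\end{cor}

\begin{proof}
Let $f$ be identifiable. Then $f(\cdot;\theta_0)$ needs $M$ components, and
$T_0$ consists of the relabellings of $\theta_0$. The parameters $\theta'_n$ of
Theorem \ref{thm:TT} are therefore reduced for large $n$, and $\hat\theta_n$ is
then a relabelling of $\theta_n'$.

If $f$ is unidentifiable, take two mixing distributions with disjoint finite
supports and the same mixture density. Average them with weights
$(\frac13,\frac23)$ and with weights $(\frac23,\frac13)$. This gives two
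different mixing distributions with the same number of atoms and the same law
of the sample.
\end{proof}

\section{Some discussions}
\label{sec:discussion}

One of Conditions 1 and 2 is needed in Theorem \ref{thm:main}(iii), and no
fixed number of moments can replace Condition 2. For $k\ge1$ let
$$
v(x)=\sum_{j=-k}^k(-1)^{k+j}\binom{2k}{k+j}|x+j|^{1/2}.
$$
This is a difference of order $2k$ of $|x|^{1/2}$, so for $|x|>k$ it is
negative and $O(|x|^{1/2-2k})$. For small $\epsilon>0$ the function
$\ind_{[-k,k]}-\epsilon v$ is positive and integrable. After normalization it
is a kernel of the form (\ref{eq:decomp}) with $2k-2$ finite moments, and it is
not a spline.

The finiteness of the singular set cannot be dropped either. Let
$Z=\sum_{j\ge1}2^{-j}(B_j+B_j')$, where the $B_j$ and $B'_j$ are independent
Bernoulli variables with means $1/2$ and $1/3$. Then $Z$ is the sum of a uniform
variable and an independent singular continuous one. Its density is continuous,
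has bounded support and is not a spline. Conditioning on $B_1+B_1'$ writes it
as a mixture of three copies of itself with half the scale.

Identifiability does not imply that the scores are linearly independent.
Rvachev's function (see Rvachev (1990)) is a $C^\infty$ density on $[-1,1]$ with
$f'(x)=2f(2x+1)-2f(2x-1)$. It is identifiable by Theorem \ref{thm:main}(ii), but
its equation is a linear relation among the scores of a three-component
mixture. The usual asymptotic normality in Corollary \ref{cor:mle} therefore
needs further assumptions.

Finally, both sides of (\ref{eq:EH}) use the least possible number of
components. The parameters that we construct for a general spline need not do
so. We have not determined whether every spline has a mixture with two
different shortest representations.

\appendix
\section{Appendix: Proof of the classification}
\label{sec:proof}

The proof is given in a series of lemmas. We first show that linear dependence
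is preserved under sums, which gives the sufficiency in both theorems. For the
necessity on the line, we show that each singularity obeys a dilation equation
of its own, subtract an exact solution of that equation, and prove that the
smooth remainder is a polynomial. Curved boundaries are treated last.

Let $g=(a,b)$ stand for the map $x\mapsto a+bx$. These maps form a group with
product $(a,b)(a',b')=(a+ba',bb')$, which acts on functions by
$(gu)(x)=u((x-a)/b)$. Let $\cR$ be its real group ring. An element of $\cR$ is
written $L=\sum_mc_mg_m$, with distinct $g_m=(a_m,b_m)$ and $c_m\neq0$. For an
integer $k$ we put
$$
L_k=\sum_mc_mb_m^{-k}g_m ,
$$
so that $\partial_jL_k=L_{k+1}\partial_j$. We call a function $u$
\emph{dependent} if $Lu=0$ for some $L\ne0$. By Theorem \ref{thm:YS} a kernel
is unidentifiable exactly when it is dependent.

The first lemma uses the argument of Tamari (1954) for amenable groups.

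\begin{lem}
\label{lem:ore}
The ring $\cR$ has no zero divisors. The dependent functions form a vector
space that is invariant under $\cR$.
\end{lem}

\begin{proof}
Order the group lexicographically, first by $b$ and then by the coordinates of
$a$. Multiplication on either side preserves this order. In a product of two
nonzero elements of $\cR$, the product of their largest terms therefore cannot
cancel.

If $Lu=0$, then $(Lg^{-1})(gu)=0$. It remains to treat sums. Let $Lu=L'u'=0$
with $L,L'\ne0$. The group is solvable, hence amenable as a discrete group. By
F\o lner's criterion there is a finite set $F$ such that
$$
F^\circ=\{g\in F\mid gg'\in F\text{ for every $g'$ occurring in $L$ or }L'\}
$$
contains more than half of $F$. As $Y$ runs over the span of $F^\circ$, the
products $YL$ and $YL'$ fill two subspaces of the span of $F$, each of dimension
$|F^\circ|>|F|/2$. These have a common nonzero element, which annihilates both
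$u$ and $u'$.
\end{proof}

By Lemma \ref{lem:ore}, every function of the form (\ref{eq:decomp}) is
dependent. So is every spline on $\real^q$, as we now check. By triangulation
it suffices to consider a polynomial on a simplex $\Delta$. Let
$\ell_0,\ldots,\ell_q$ be the barycentric coordinates. Expanding a product
gives the Brianchon--Gram type identity
$$
\ind_\Delta=\prod_{j=0}^q(1-\ind_{\{\ell_j<0\}})
=\sum_{J\subsetneq\{0,\ldots,q\}}(-1)^{|J|}\,
\ind_{\{\ell_j<0\text{ for all }j\in J\}} .
$$
The full index set is absent because $\sum_j\ell_j=1$. Each set on the right is
a cone with apex at a vertex $v$ of $\Delta$. If we expand the polynomial in
homogeneous polynomials in $x-v$, each resulting term $u$ satisfies
$u(v+2(x-v))=2^ku(x)$ for some $k$ and is dependent. This proves the sufficiency
in Theorems \ref{thm:main} and \ref{thm:multi}.

For the necessity we need two auxiliary lemmas of Fourier analysis. An
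exponential polynomial is a finite sum $P(\xi)=\sum_ac_ae^{\im a\cdot\xi}$ with
$a\in\real^q$. Fix $\beta_1,\ldots,\beta_r>1$ and put $\beta=\min_j\beta_j$. To
a word $w=(j_1,\ldots,j_N)\in\{1,\ldots,r\}^N$ we attach the numbers
$\lambda_0=1$ and $\lambda_l=\beta_{j_1}\cdots\beta_{j_l}$. The next lemma
bounds a product along all words at once. Counting level by level, as we do in
its proof, is an idea from the theory of greedy lattice animals (Cox, Gandolfi,
Griffin and Kesten (1993)).

\begin{lem}
\label{lem:product}
Let $P\ne0$ be an exponential polynomial. There are a unit vector $\mathbf e$
and constants $A,C$ such that, for almost every $\xi\in\real^q$ and all
$N\ge N(\xi)$,
$$
\prod_{l=0}^N|P(\lambda_l(\xi+\im y\mathbf e))|\ge\exp(-CN-A\lambda_N|y|)
$$
for every word of length $N$ and every real $y$.
\end{lem}

\begin{proof}
Choose $\mathbf e$ so that the numbers $a\cdot\mathbf e$ are distinct for the
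frequencies $a$ of $P$, and take it as the first coordinate direction. For
$|y|$ above some $Y$, one term of $P(\xi+\im y\mathbf e)$ is at least twice the
sum of the others in modulus. Hence for all real $\xi$ and $y$
\begin{equation}
\label{eq:omega}
|P(\xi+\im y\mathbf e)|\ge c\,e^{-A'|y|}\min(1,\omega(\xi)),\qquad
\omega(\xi)=\min_{|y|\le Y}|P(\xi+\im y\mathbf e)| ,
\end{equation}
with constants $c>0$ and $A'$. The function $\omega$ is Lipschitz.

We first bound the set where $\omega$ is small. The functions
$z\mapsto P(\xi+z\mathbf e)$ belong to the compact family of nonzero entire
functions $\sum_ac_a\zeta_ae^{\im(a\cdot\mathbf e)z}$, $|\zeta_a|=1$. For a
member of this family, choose a circle about $0$ of radius larger than $Y+1$
that contains none of its zeros. Nearby members have the same number of zeros
inside the circle. After division by the corresponding linear factors they are
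uniformly bounded away from zero there, by the minimum principle. By
compactness there are $n_0\ge1$ and $c'>0$ such that, for every $\xi$,
$$
|P(\xi+z\mathbf e)|\ge c'\prod_j|z-z_j|\qquad(|z|\le Y+1),
$$
with at most $n_0$ points $z_j$ depending on $\xi$. By Fubini's theorem,
$\{\omega<\epsilon\}$ has measure $O(\epsilon^\eta)$ in every unit cube,
uniformly, where $\eta=1/n_0$. Since $\omega$ is Lipschitz, it follows that for
$\epsilon<1$ this part of the cube is covered by cubes of side $\epsilon$ with
total volume at most $C_1\epsilon^\eta$.

Fix a unit cube $I$ and an integer $h\ge1$. Let $\mu_1\ge1$ and
$\mu_{j+1}\ge e^h\mu_j$. A cube of side $s\ge1/\mu_j$ is covered by at most
$(2s\mu_j)^q$ cubes of side $1/\mu_j$. Its intersection with
$\{\omega(\mu_j\xi)<e^{-h}\}$ is therefore covered by cubes of side
$e^{-h}/\mu_j\ge1/\mu_{j+1}$ with total volume at most $2^qC_1e^{-\eta h}s^q$.
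By induction,
\begin{equation}
\label{eq:chain}
\big|\{\xi\in I\mid\omega(\mu_j\xi)<e^{-h},\ j=1,\ldots,k\}\big|
\le(2^qC_1e^{-\eta h})^k .
\end{equation}

Put $\gamma=\eta/(4r)$ and $k=\lceil Ne^{-\gamma h}\rceil\le N$. Let $B(h,N)$ be
the union of the sets in (\ref{eq:chain}) over all such sequences
$\mu_1,\ldots,\mu_k$ that occur as subsequences of $\lambda_0,\ldots,\lambda_N$
for some word. Each $\lambda_l$ is determined by the $r$ letter counts of
$(j_1,\ldots,j_l)$, and these counts are nondecreasing in $l$. So the number of
sequences is at most
$$
\binom{N+k}{k}^r\le(2eN/k)^{rk}\le\big((2e)^re^{\eta h/4}\big)^k .
$$
Thus $|B(h,N)|\le e^{-\eta hk/2}$ for all $h\ge h_0$, where the integer $h_0$
does not depend on $I$ or $N$. For given $h$, each value of $k$ arises from at
most $2e^{\gamma h}$ values of $N$. Hence
$\sum_{h\ge h_0}\sum_N|B(h,N)|<\infty$. By the Borel--Cantelli lemma, almost
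every $\xi\in I$ lies in no $B(h,N)$ with $h\ge h_0$ and $N\ge N(\xi)$.

Fix such $\xi$ and $N$, and a word of length $N$. Put
$n_h=\lceil h/\log\beta\rceil$. Each residue class modulo $n_h$ contains at most
$k-1\le Ne^{-\gamma h}$ indices $l$ with $\omega(\lambda_l\xi)<e^{-h}$.
Therefore
$$
-\sum_{l=0}^N\log\min(1,\omega(\lambda_l\xi))
\le h_0(N+1)+N\sum_{h\ge h_0}n_he^{-\gamma h}.
$$
The lemma follows from (\ref{eq:omega}) and
$\sum_{l\le N}\lambda_l\le\lambda_N\beta/(\beta-1)$.
\end{proof}

The next proof iterates a relation in the frequency domain, as is usual for
refinement equations. We pass to complex frequencies to avoid assumptions on
the tails.

\begin{lem}
\label{lem:vanish}
Let $L\in\cR$ be nonzero.
\begin{enumerate}
\item[\rm(a)] There is $k\ge1$ such that $L_ku=0$ has no nonzero solution in
$L^1(\real^q)$.
\item[\rm(b)] If $q=1$, then $Lu=0$ has no nonzero solution in
$C^\infty(\real)\cap L^1(\real)$.
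\end{enumerate}
\end{lem}

\begin{proof}
After multiplying $L$ on the left by a dilation, we may assume that its scales
are $1<\beta_1<\cdots<\beta_r$. With
$\hat v(z)=\int e^{\im z\cdot x}v(x)\,dx$ we have
$$
\widehat{Lv}(z)=P_0(z)\hat v(z)-\sum_{j=1}^rP_j(z)\hat v(\beta_jz),
$$
where the $P_j$ are exponential polynomials and $P_0\ne0$. If $r=0$ both claims
are immediate, so let $r\ge1$. For a word $w$ of length $N$ and a function $V$
define
$$
W_w(z)=\frac{\prod_{l=0}^{N-1}P_{j_{l+1}}(\lambda_lz)}
{\prod_{l=0}^NP_0(\lambda_lz)},\qquad
\cW_N[V](z)=\sum_{|w|=N}W_w(z)V(\lambda_Nz).
$$
Then $\cW_0[P_0\hat v]=\hat v$ and
\begin{equation}
\label{eq:telescope}
\cW_N[P_0\hat v]-\cW_{N+1}[P_0\hat v]=\cW_N[\widehat{Lv}] .
\end{equation}
Fix $\xi\ne0$ for which Lemma \ref{lem:product} holds with $P=P_0$. No
denominator vanishes on the line $z=\xi+\im y\mathbf e$, and for $N\ge N(\xi)$
\begin{equation}
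\label{eq:W}
|W_w(\xi+\im y\mathbf e)|\le C_2^Ne^{A_2\lambda_N|y|},
\end{equation}
where $C_2$ and $A_2$ depend only on $L$.

(a) Replacing $L$ by $L_k$ multiplies $P_j$ by $\beta_j^{-k}$ and $W_w$ by
$\lambda_N^{-k}$. If $L_ku=0$, then (\ref{eq:telescope}) and (\ref{eq:W}) give
$$
|\hat u(\xi)|\le(rC_2\beta^{-k})^N\|u\|_1\sup_{\real^q}|P_0| .
$$
Choose $k$ with $\beta^k\ge2rC_2$ and let $N\to\infty$. Then $\hat u=0$ almost
everywhere.

(b) Keep this $k$, and take $\mathbf e=1$. Let $X=A_2+1+\max_m|a_m|$. Using a
smooth partition of unity, write $u=u_-+u_0+u_+$, where $u_0$ has compact
support, $u_+$ is supported in $[X,\infty)$ and $u_-$ in $(-\infty,-X]$. For
large $x$ we have $Lu_+=Lu=0$. Hence $Lu_+$ is smooth with compact support in
$[A_2+1,\infty)$. For $y=\operatorname{Im}z\ge0$ it follows that
$$
|\widehat{Lu_+}(z)|\le C_3|z|^{-k}e^{-(A_2+1)y},\qquad
|P_0(z)\hat u_+(z)|\le C_3e^{-(A_2+1)y}.
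$$
Put $V_N(y)=\cW_N[P_0\hat u_+](\xi+\im y)$. By (\ref{eq:telescope}) and
(\ref{eq:W}), for $N\ge N(\xi)$ and $y\ge0$,
$$
|V_N(y)-V_{N+1}(y)|\le C_3|\xi|^{-k}2^{-N},\qquad
|V_N(y)|\le C_3(rC_2)^Ne^{-\beta^Ny}.
$$
For $y>0$ the second bound gives $V_N(y)\to0$, and then the first gives
$|V_N(y)|\le2C_3|\xi|^{-k}2^{-N}$. By continuity this also holds at $y=0$. Thus
$\cW_N[P_0\hat u_+](\xi)\to0$.

The same argument in the lower half-plane applies to $u_-$. For $u_0$ the same
limit follows directly from (\ref{eq:W}) and $\hat u_0(t)=O(|t|^{-k})$. Adding
the three parts, we get $\hat u(\xi)=\cW_N[P_0\hat u](\xi)\to0$.
\end{proof}

We now take up the singularities. Until the end of the proof of Theorem
\ref{thm:main}, let $f$ be a dependent kernel on $\real$ which is $C^\infty$
outside $\{t_1,\ldots,t_p\}$. Let $\cD\subset\cR$ be the commutative subring
spanned by the dilations $(0,b)$.

\begin{lem}
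\label{lem:germ}
For each $i$ there is a nonzero $S\in\cD$ such that $S[f(t_i+\cdot)]$ extends
to a $C^\infty$ function near $0$.
\end{lem}

\begin{proof}
Consider the germs of smooth functions on punctured neighborhoods of $0$,
modulo those that extend smoothly across $0$. They form a $\cD$-module. If $u$
is smooth outside a finite set, let $[u]_t$ be the class of $u(t+\cdot)$. It is
zero for all but finitely many $t$, and for $g=(a,b)$
\begin{equation}
\label{eq:germ}
[gu]_{a+bt}=(0,b)[u]_t .
\end{equation}
Let $\mathcal N$ be the submodule generated by $[f]_{t_1},\ldots,[f]_{t_p}$.

Suppose that some $[f]_{t_i}$ is annihilated by no nonzero element of $\cD$.
Then it remains nonzero in the tensor product of $\mathcal N$ with the field of
fractions of $\cD$. Choose a linear functional on this vector space that does
not vanish on $[f]_{t_i}$, and clear the denominators of its values on the $p$
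generators. We obtain a $\cD$-linear map $\pi:\mathcal N\to\cD$ with
$\pi([f]_{t_i})\ne0$. For $u\in\cR f$ define
$$
\Pi(u)=\sum_{t\in\real}(t,1)\,\pi([u]_t)\in\cR .
$$
Terms with different $t$ involve different group elements, so $\Pi(f)\ne0$.
Since $g\,(t,1)=(a+bt,1)(0,b)$, equation (\ref{eq:germ}) gives
$\Pi(gu)=g\Pi(u)$. If $Lf=0$ with $L\ne0$, then $L\Pi(f)=\Pi(Lf)=0$. This
contradicts the absence of zero divisors.
\end{proof}

Up to a dilation and a constant factor, every nonzero $S\in\cD$ has the form
\begin{equation}
\label{eq:normal}
Sv(x)=v(x)-\sum_js_jv(\rho_jx),\qquad0<\rho_j<1 .
\end{equation}
Products of such operators have the same form.

\begin{lem}
\label{lem:extend}
For each $i$ there is a locally integrable, scale dependent function $\psi_i$,
smooth outside $0$, such that $f(t_i+\cdot)-\psi_i$ is $C^\infty$ near $0$.
Moreover there is an integer $\nu$ such that
$\psi_i^{(l)}(x)=O(|x|^{\nu-l})$ as $|x|\to\infty$, for every $l\ge0$.
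\end{lem}

\begin{proof}
Put $v=f(t_i+\cdot)$, and take $S$ from Lemma \ref{lem:germ} in the form
(\ref{eq:normal}). Choose $\delta>0$ so that $Sv$ is smooth on
$[-\delta,\delta]$ and $v$ is smooth there except at $0$. Choose $k\ge1$ with
$\sum_j|s_j|\rho_j^k<1$. Write $Sv=\varphi_0+\varphi_1$, where $\varphi_0$ is
the Taylor polynomial at $0$ of degree less than $k$.

For every $l\ge k$, the operator $1-S$ contracts the supremum norm of the $l$th
derivative on $[-\delta,\delta]$. It also preserves vanishing to order $k$ at
$0$. Hence $v_1=\sum_{m\ge0}(1-S)^m\varphi_1$ converges with all its
derivatives, and $S(v-v_1)=\varphi_0$. The operator
$u(x)\mapsto u(x)-2^lu(x/2)$ annihilates $x^l$. Multiplying $S$ by these
operators for $0\le l<k$, we obtain a new operator of the form
(\ref{eq:normal}) that annihilates $v-v_1$ on $0<|x|<\delta$. From now on $s_j$
and $\rho_j$ refer to this operator.

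Put $\psi_i=v-v_1$ on $0<|x|<\delta$. The right side of
\begin{equation}
\label{eq:recursion}
\psi_i(x)=\sum_js_j\psi_i(\rho_jx)
\end{equation}
extends $\psi_i$ smoothly to $0<|x|<\delta/\max_j\rho_j$. Repeating this, we get
a smooth solution of (\ref{eq:recursion}) on $\real\setminus\{0\}$. It is
integrable near $0$ because $f$ is.

Each function $x^l\psi_i^{(l)}(x)$ also satisfies (\ref{eq:recursion}). Choose
$\nu\geq 0$ with $\sum_j|s_j|\rho_j^\nu\le1$. A bound
$|x^l\psi_i^{(l)}(x)|\le C_l|x|^\nu$ holds on the compact set
$\min_j\rho_j\le|x|\le1$, and (\ref{eq:recursion}) carries it to all $|x|\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(i)} and {\rm(ii)}]
The function $u=f-\sum_i\psi_i(\cdot-t_i)$ is $C^\infty$ on $\real$. Take one
$\nu\ge0$ that serves for all $i$, and put $\Delta_yu(x)=u(x+y)-u(x)$. By Lemma
\ref{lem:extend}, each $\Delta_y^{\nu+2}\psi_i$ is locally integrable and
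$O(x^{-2})$ at infinity. So $\Delta_y^{\nu+2}u$ is smooth and integrable. It is
dependent by Lemma \ref{lem:ore}, and hence zero by Lemma \ref{lem:vanish}(b).
Dividing by $y^{\nu+2}$ and letting $y\to0$, we see that $u$ is a polynomial.
If $p=0$, this is impossible because $u=f$ is a density. If $p\ge1$, we absorb
$u$ into $\psi_1$ and obtain (\ref{eq:decomp}).

If $p=1$, then $\psi_1$ is integrable, and (\ref{eq:scaledep}) gives
$$
\Big(\sum_j\sigma_j\rho_j^{-1-\im\tau}\Big)
\int_0^\infty\psi_1(\pm x)x^{\im\tau}dx=0\qquad(\tau\in\real).
$$
The first factor has isolated zeros. Uniqueness of the Fourier transform in the
variable $\log x$ gives $\psi_1=0$, a contradiction.
\end{proof}

The functions $\psi_i$ just constructed are locally integrable, smooth outside
$0$ and of polynomial growth. For part (iii) we must show that they are
polynomials on each half-line. Under Condition 2 we use the transform
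$\cM H(s)=\int_0^1H(z)z^{s-1}dz$.

\begin{lem}
\label{lem:mellin}
Let $H$ be continuous and scale dependent on $(0,\infty)$, with
$|H(z)|\le C(z^A+z^{-A})$ for some $A\ge0$. Then $\cM H$ extends meromorphically
to the plane, has all its poles in $|\operatorname{Re}s|\le A$, and is bounded on
$|\operatorname{Re}s|\ge A+1$. If it has no poles, then $H=0$.
\end{lem}

\begin{proof}
With $\sigma_j,\rho_j$ as in (\ref{eq:scaledep}), put
$$
\chi(s)=\sum_j\sigma_j\rho_j^{-s},\qquad
\chi_1(s)=\sum_j\sigma_j\rho_j^{-s}\int_1^{\rho_j}H(z)z^{s-1}dz .
$$
Both are entire of exponential type, and $\chi\not\equiv0$. Integrating
(\ref{eq:scaledep}) against $z^{s-1}$ over $(0,1)$ gives $\cM H=-\chi_1/\chi$
for $\operatorname{Re}s>A$. Integrating over $(1,\infty)$ gives
$$
-\chi_1(s)/\chi(s)=-\int_1^\infty H(z)z^{s-1}dz\qquad(\operatorname{Re}s<-A).
$$
This proves the first assertions. If the quotient is entire, it has finite
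order, being a quotient of entire functions of finite order. It is then bounded
in the remaining strip by the Phragm\'en--Lindel\"of principle, and so it is
constant. The constant is $\lim_{s\to+\infty}\cM H(s)=0$. The two integral
formulas now give $H=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(iii)}]
Suppose first that Condition 1 holds. Then each $\psi_i^{(l)}$ is bounded on
$0<|x|\le X$, for every $X$. Write a dilation equation of $\psi_i$ in the form
(\ref{eq:recursion}). The supremum of $|\psi_i^{(l)}|$ on this set is at most
$\sum_j|s_j|\rho_j^l$ times itself. For large $l$, independent of $X$, it is
therefore zero. So $\psi_i$ is a polynomial on each half-line.

Now suppose that Condition 2 holds. The Laplace transforms
$G_i(z)=\int_0^\infty e^{-zx}\psi_i(x)\,dx$ satisfy the hypotheses of Lemma
\ref{lem:mellin} and tend to $0$ as $z\to\infty$. The function
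$\sum_i\psi_i(x-t_i)\ind_{\{x>t_i\}}$ is locally integrable, vanishes far to the
left, and equals $f$ far to the right. By Condition 2 its Laplace transform
$$
\Phi(z)=\sum_{i=1}^pe^{-t_iz}G_i(z)
$$
is $C^\infty$ on $[0,1]$. By Taylor's formula, $\cM\Phi$ is meromorphic with at
most simple poles, all at integers.

Fix $\gamma\in\mathbb C$. Each $\cM G_i$ has only finitely many poles in
$-\gamma+\mathbb Z$. The transform of $z^{\gamma+k}(\log z)^l$ is
$(-1)^ll!/(s+\gamma+k)^{l+1}$. Hence there are finite sums
$$
H_i(z)=z^\gamma\sum_l\Lambda_{il}(z)(\log z)^l,
$$
with Laurent polynomials $\Lambda_{il}$, such that $\cM(G_i-H_i)$ has no pole in
$-\gamma+\mathbb Z$. The same is then true of
$$
\cM\big[e^{-t_iz}(G_i-H_i)\big](s)
=\sum_{k\ge0}\frac{(-t_i)^k}{k!}\,\cM(G_i-H_i)(s+k),
$$
where the series converges because the transform is bounded on a right
half-plane. Thus on $-\gamma+\mathbb Z$ the function $\cM\Phi$ has the same
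principal parts as the transform of
$$
z^\gamma\sum_l(\log z)^l\sum_ie^{-t_iz}\Lambda_{il}(z).
$$
Every Laurent coefficient at $0$ of an inner sum appears in one of these
principal parts. So the inner sum vanishes identically for all $l$ if
$\gamma\notin\mathbb Z$, and for all $l\ge1$ if $\gamma\in\mathbb Z$. The
exponentials $e^{-t_iz}$ are linearly independent over the Laurent polynomials,
so the corresponding $\Lambda_{il}$ are zero.

We have shown that each $\cM G_i$ has only simple poles, at finitely many
integers. Subtracting a Laurent polynomial from $G_i$ removes them and
preserves the hypotheses of Lemma \ref{lem:mellin}. Hence $G_i$ equals that
Laurent polynomial. It contains only negative powers, since $G_i$ tends to $0$
at infinity. By uniqueness of the Laplace transform, $\psi_i$ is a polynomial on
$(0,\infty)$. Reflection gives the same on $(-\infty,0)$.

Under either condition, (\ref{eq:decomp}) shows that $f$ is piecewise
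polynomial. Being integrable, it vanishes on the two unbounded pieces.
\end{proof}

It remains to treat several dimensions. We exclude curved boundaries by
weighting the jumps across them with a high power of a local length scale. For
this we need one more lemma. The action of $\cR$ extends to measures, with
$\|gJ\|=b^q\|J\|$ in total variation.

\begin{lem}
\label{lem:compact}
Let $L\ne0$ and let $B$ be a ball. For all large $k$, the only finite signed
measure $J$ supported in $B$ with $L_{-k}J=0$ is $J=0$.
\end{lem}

\begin{proof}
We may assume that the largest scale of $L$ is $1$. The terms with this scale
act as convolution with a nonzero finitely supported measure $\mu$. The other
terms of $L_{-k}J$ have norm $o(1)\|J\|$ as $k\to\infty$, uniformly in $J$. It
suffices to show that $\|J\|\le C\|\mu*J\|$ for all $J$ supported in $B$.

After a translation and multiplication by a constant, $\mu=\delta_0-\mu'$ with
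$\mu'$ supported in a half-space $\{\mathbf e\cdot x\ge\epsilon\}$,
$\epsilon>0$. For a large $N$ depending only on $\mu$ and $B$, the measures $J$
and $(\mu')^{*N}*J$ have disjoint supports. Then
$$
\|J\|\le\|J-(\mu')^{*N}*J\|
=\Big\|\sum_{j=0}^{N-1}(\mu')^{*j}*\mu*J\Big\|\le C\|\mu*J\| .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Sufficiency was shown after Lemma \ref{lem:ore}. Let $Lf=0$ with $L\neq0$.
Choose a nonzero polynomial $Q$ that vanishes on the boundaries of all the
$\Omega_i$ and on hyperplanes bounding those that are polyhedra. For a
multi-index $\kappa$ put
$f_\kappa=\sum_i(\partial^\kappa\varphi_i)\ind_{\Omega_i}\in L^1$.
Differentiating $Lf=0$ outside the closed null set $\bigcup_mg_m\{Q=0\}$ gives
$L_{|\kappa|}f_\kappa=0$. By Lemma \ref{lem:vanish}(a) there is $k_0$ such that
\begin{equation}
\label{eq:high}
f_\kappa=0\qquad\text{whenever }|\kappa|=k_0 .
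\end{equation}

Semialgebraic sets have locally finite perimeter. By the Gauss--Green formula,
the distributional derivative $\partial_jf_\kappa$ is the sum of the pointwise
derivative and a locally finite measure $J=J_{\kappa,j}$, which has a density
with respect to Hausdorff measure $\cH^{q-1}$ on $\{Q=0\}$. Taking singular
parts in $\partial_j(L_{|\kappa|}f_\kappa)=0$, we obtain
\begin{equation}
\label{eq:jump}
L_{|\kappa|+1}J=0 .
\end{equation}

For an irreducible real polynomial $R$ of degree $n\ge2$, let $R^{\rm top}$ be
its homogeneous part of degree $n$. With any fixed norm on polynomials, define
$$
s_R(x)=\big(|\nabla R(x)|/\|R^{\rm top}\|\big)^{1/(n-1)} .
$$
Put $s_R=0$ if $R$ has degree one. This function is unchanged when $R$ is
multiplied by a nonzero constant. For $g=(a,b)$ it satisfies
$s_{gR}(a+bx)=b\,s_R(x)$, because the gradient is multiplied by $b^{-1}$ and the
top part by $b^{-n}$.

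Two coprime polynomials have an $\cH^{q-1}$-null set of common real zeros.
Consider the irreducible factors of $Q$ and of all the $g_mQ$, up to constants.
At $\cH^{q-1}$-almost every point $x$ of the union of their zero sets, exactly
one factor $R$ vanishes, and $\nabla R(x)\ne0$. Put $s(x)=s_R(x)$ there. Then
$s$ is bounded on bounded sets, it is positive almost everywhere on the zero
sets of the nonlinear factors, and $s(a_m+b_mx)=b_ms(x)$ almost everywhere on
$\{Q=0\}$.

Multiplying (\ref{eq:jump}) by $s^k$, $k\ge1$, we get
$$
L_{|\kappa|+1-k}(s^kJ)=0 .
$$
The polyhedra contribute nothing to $s^kJ$, since $s=0$ on hyperplanes. So
$s^kJ$ is a finite measure supported in a ball that does not depend on $k$. By
Lemma \ref{lem:compact} it is zero for large $k$. Hence every $J_{\kappa,j}$ is
carried by the hyperplanes defined by the linear factors of $Q$.

Let $\Omega$ be an open cell of this finite arrangement of hyperplanes. By
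induction on $|\kappa|$, the distributional derivative $\partial^\kappa f$
equals $f_\kappa$ on $\Omega$. By (\ref{eq:high}), $f$ is a polynomial on
$\Omega$. If this polynomial is nonzero, then some $f_\kappa$ is a nonzero
constant on $\Omega$. Since $f_\kappa$ is integrable, the open convex set
$\Omega$ has finite volume and is therefore bounded. Thus $f$ is a spline.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bourouihiya, A. (2019). On the linear independence of finite wavelet systems
generated by Schwartz functions or functions with certain behavior at infinity.
arXiv:1910.12289.

Cox, J. T., Gandolfi, A., Griffin, P. S. and Kesten, H. (1993). Greedy lattice
animals I: Upper bounds. \emph{Ann. Appl. Probab.} \textbf{3}, 1151--1169.

Dai, X.-R., Feng, D.-J. and Wang, Y. (2006). Classification of refinable
splines. \emph{Constr. Approx.} \textbf{24}, 187--200.

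Daubechies, I. and Lagarias, J. C. (1991). Two-scale difference equations I.
Existence and global regularity of solutions. \emph{SIAM J. Math. Anal.}
\textbf{22}, 1388--1410.

Everitt, B. S. and Hand, D. J. (1981). \emph{Finite Mixture Distributions}.
Chapman and Hall, London.

Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of
parameter estimation in finite mixtures. \emph{Electron. J. Stat.} \textbf{10},
271--307.

Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite
mixtures of elliptical distributions. \emph{Scand. J. Statist.} \textbf{33},
753--763.

Lawton, W., Lee, S. L. and Shen, Z. (1995). Characterization of compactly
supported refinable splines. \emph{Adv. Comput. Math.} \textbf{3}, 137--145.

Linnell, P. A., Puls, M. J. and Roman, A. (2017). Linear dependency of
translations and square integrable representations. arXiv:1509.00493.

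Rvachev, V. A. (1990). Compactly supported solutions of functional-differential
equations and their applications. \emph{Russian Math. Surveys} \textbf{45},
87--120.

Shi, Z. (2026). Finite and compactly supported mixtures of multivariate logistic
laws. arXiv:2612.10568.

Tamari, D. (1954). A refined classification of semi-groups leading to
generalised polynomial rings with a generalised degree concept.
\emph{Proceedings of the International Congress of Mathematicians}, Amsterdam.

Tanaka, K. and Takemura, A. (2005). Strong consistency of MLE for finite uniform
mixtures when the scale parameters are exponentially small. \emph{Ann. Inst.
Statist. Math.} \textbf{57}, 1--19. arXiv:math/0409197.

Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood
estimator for finite mixtures of location-scale distributions when the scale
parameters are exponentially small. \emph{Bernoulli} \textbf{12}, 1003--1017.
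arXiv:math/0605148.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math.
Statist.} \textbf{34}, 1265--1269.

Wang, Y. and Xu, Z. (2013). The regularity of refinable functions. \emph{Appl.
Comput. Harmon. Anal.} \textbf{34}, 142--147.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite
mixtures. \emph{Ann. Math. Statist.} \textbf{39}, 209--214.

\endgroup

\end{document}
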